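\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}

\title{Retained capital and optimal forcing rates of\\
a Skeptic who remembers only the past average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian Skeptic in a coin-tossing game becomes rich when the average
$\bar x_n$ of Reality's moves deviates from zero, but he loses his gain when
the average returns. We ask how much of the gain can be kept by a strategy
whose betting proportion depends only on $n$ and $\bar x_n$. We show that such
a strategy can force, and not only weakly force, the strong law of large
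numbers with the rate $\bar x_n=o(n^{-1/3})$, and that no faster rate can be
forced. The largest log capital which can be kept after a moderate deviation is
asymptotically $n|\bar x_n|^3/(24\rho^2(1-\rho)^2)$, where $\rho$ is the risk
neutral probability. It is attained by betting one half of a Bayesian
proportion, and the larger fractions give the exact trade-off between growth
and retention. When the number of tickets, instead of the proportion, depends
only on $n$ and $\bar x_n$, we obtain a series test with the critical rate
$\sqrt{\rho(1-\rho)\log n/n}$. One additional bit of memory restores the rate of
the law of the iterated logarithm.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
fractional Kelly betting, game-theoretic probability, Hardy's inequality,
Kullback divergence, law of the iterated logarithm, urn model, weak forcing.

\section{Introduction}
\label{sec:intro}

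In the game-theoretic probability of Shafer and Vovk (2001) there are two ways
for Skeptic to establish a limit law. He weakly forces the law if his capital
is unbounded on every path violating it, and he forces the law if his capital
tends to infinity on every such path. By Lemma 3.1 of their book the first
implies the second for a modified strategy, which sets money aside at record
values of the capital. The modified strategy, however, needs additional memory.

Kumon, Takemura and Takeuchi (2008) studied Bayesian strategies for the
biased-coin game which come from three urn models: sampling with replacement,
sampling without replacement and P\'olya's urn. In each case the betting
proportion is a function of the time and the past average. They proved that the
beta-binomial strategy weakly forces the strong law of large numbers (SLLN) with
the rate $\sqrt{\rho(1-\rho)\log n/n}$, and that its log capital is governed by
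the Kullback divergence. Kumon and Takemura (2008) obtained a similar rate in
the bounded forecasting game, in response to the question of Shafer and Vovk
(2001, Section 3.5) on the memory needed for forcing SLLN. They left aside the
passage from weak forcing to forcing. Later Sato, Miyabe and Takemura (2018)
found priors which weakly force the upper half of the
Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm
(EFKP-LIL). See also Sasai, Miyabe and Takemura (2019) and Agrawal and Ramdas
(2026). Thus the best rate of weak forcing is known. Yet no prior on the
probability of heads forces even the plain SLLN, because the capital is bounded
at the times when the average returns to zero.

In this paper we consider all strategies whose betting proportion is a function
of the time and the past average. We call them urn strategies, and we ask which
rates of SLLN they can force. The answer is $o(n^{-1/3})$, which is slower than
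the rates above by a power of $n$. The reason is that a deviation $\bar x_n$
brings a log capital of order $n\bar x_n^2$, of which only a part of order
$n|\bar x_n|^3$ can be kept. We find the best constant in this cubic law for
each prescribed rate of growth, and we show that fractional Bayesian strategies
attain it. This is an optimality property against all urn strategies, and no
averaging over Reality's moves enters its statement.

Keeping gains has been studied in other settings. Dawid et al.\ (2011)
determined what can be kept by a Skeptic who remembers the maximum of his
capital. Teutsch (2014) and Barmpalias and Fang (2018) showed that saving can be
impossible when the wagers are restricted to a discrete set. Horikoshi and
Takemura (2008) used contrarian strategies based on the past average to force a
lower bound on the fluctuations. Wang, Agrawal and Ramdas (2026) characterized
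the strategies whose capital tends to zero under the null hypothesis. To our
knowledge the forcing rates obtained below have not been considered before.

The paper is arranged in the following way. Section \ref{sec:notation} fixes the
game and defines urn strategies. In Section \ref{sec:fractional} we analyze the
capital process of the fractional Bayesian strategy, and in Section
\ref{sec:optimal} we prove its optimality. Section \ref{sec:additive} treats the
case where the number of tickets is a function of the time and the past average.
In Section \ref{sec:bit} we allow one more bit of memory. Section
\ref{sec:remarks} compares the results and lists some remaining problems.

\section{Notations on coin-tossing game and urn strategies}
\label{sec:notation}

We follow the notation of Kumon, Takemura and Takeuchi (2008). Fix $0<\rho<1$
and put $\sigma^2=\rho(1-\rho)$.

\medskip\noindent
\textsc{Biased-Coin Game}\\
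\textbf{Protocol:}
\begin{quote}
$\cK_0:=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1.5em}Skeptic announces $M_n\in\mathbb R$.\\
\hspace*{1.5em}Reality announces $x_n\in\{-\rho,1-\rho\}$.\\
\hspace*{1.5em}$\cK_n:=\cK_{n-1}+M_nx_n$.\\
END FOR
\end{quote}

The move $1-\rho$ is a head and the move $-\rho$ is a tail. Note that
$\sigma^2\le|x_n|\le1$. If $\xi^n=x_1\dots x_n$ contains $h_n$ heads and $t_n$
tails, then
\[
s_n=n\bar x_n=x_1+\dots+x_n=(1-\rho)h_n-\rho t_n .
\]
We call $z_n=(h_n,t_n)$ the {\it position}. It carries the same information as
$(n,\bar x_n)$. Let $P$ be the law of independent tosses with probability $\rho$
of heads, and let
\[
\pi(h,t)=\binom{h+t}{h}\rho^h(1-\rho)^t
\]
be the $P$-probability of passing through $(h,t)$.

Every strategy is required to keep $\cK_n\ge0$ on all paths. Hence
$M_n=\nu_n\cK_{n-1}$ with a proportion $\nu_n\in[-1/(1-\rho),1/\rho]$, and
$\cK_n=\prod_{i\le n}(1+\nu_ix_i)$ is a non-negative $P$-martingale. A strategy
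{\it forces} an event if $\lim_n\cK_n=\infty$ on every path outside the event.
It {\it weakly forces} the event if the same holds with $\limsup$ in place of
$\lim$. By the concavity of the logarithm, for $0<\lambda<1$,
\begin{equation}
\label{eq:concave}
\nu_i=\lambda\nu_i'+(1-\lambda)\nu_i''\ \ (i\le n)
\quad\Longrightarrow\quad
\cK_n\ge(\cK_n')^{\lambda}(\cK_n'')^{1-\lambda}.
\end{equation}

A strategy is an {\it urn strategy} if $\nu_{n+1}=\nu(z_n)$ for some function
$\nu$. No regularity of $\nu$ is assumed. With
$p(z)=\rho+\sigma^2\nu(z)\in[0,1]$, a head at the position $z$ multiplies the
capital by $p(z)/\rho$, and a tail multiplies it by $(1-p(z))/(1-\rho)$. So urn
strategies are exactly the Bayesian strategies for the models in which the
conditional probability of heads is a function of the position. These models are
time-dependent versions of the generalized urns of Hill, Lane and Sudderth
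(1980).

Our basic example is the beta-binomial strategy with the uniform prior. Its
proportion and its capital are (Kumon, Takemura and Takeuchi (2008), Sections 3
and 4)
\begin{equation}
\label{eq:beta}
\nu^B_{n+1}=\frac{s_n+1-2\rho}{\sigma^2(n+2)},\qquad
B_n=\frac{1}{(n+1)\pi(z_n)} .
\end{equation}
The Kullback divergence
$D(p\|\rho)=p\log\frac p\rho+(1-p)\log\frac{1-p}{1-\rho}$ satisfies
\begin{equation}
\label{eq:KL}
2(p-\rho)^2\le D(p\|\rho)\le\frac{(p-\rho)^2}{\sigma^2},\qquad
D(p\|\rho)\sim\frac{(p-\rho)^2}{2\sigma^2}\quad(p\to\rho).
\end{equation}
Since $\pi(z_n)\le\exp(-nD(h_n/n\|\rho))$, we have
\begin{equation}
\label{eq:Blower}
\log B_n\ge nD\Bigl(\frac{h_n}{n}\Big\|\rho\Bigr)-\log(n+1)
\ge\frac{2s_n^2}{n}-\log(n+1).
\end{equation}

On the other hand, for any prior on the probability of heads, the capital is at
most the maximized likelihood ratio, which is at most $\exp(s_n^2/(\sigma^2n))$
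by (\ref{eq:KL}). A path can violate SLLN and still have $|s_n|\le1$ infinitely
often. This is why none of these priors forces SLLN.

\section{Fractional Bayesian strategy and its capital process}
\label{sec:fractional}

We modify the beta-binomial strategy in two steps. First we move one half of the
prior mass to the point $\rho$. The resulting Bayesian strategy has the capital
$(1+B_n)/2$ and the proportion $\nu_n^*=\nu_n^BB_{n-1}/(1+B_{n-1})$. Second we
bet only a fraction $0<\lambda<1$ of this proportion:
\begin{equation}
\label{eq:fractional}
\cP^\lambda:\qquad
\nu_{n+1}=\lambda\,\frac{B_n}{1+B_n}\,\frac{s_n+1-2\rho}{\sigma^2(n+2)} .
\end{equation}
By (\ref{eq:beta}) this is an urn strategy. Put $y_i=\nu_i^*x_i>-1$ and
$\phi(y)=\log(1+\lambda y)-\lambda\log(1+y)$. Then the capital process of
$\cP^\lambda$ is
\begin{equation}
\label{eq:master}
\log\cK_n=\lambda\log\frac{1+B_n}{2}+\sum_{i=1}^n\phi(y_i).
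\end{equation}
From $\phi(0)=0$ and $\phi'(y)=\lambda(1-\lambda)y/((1+\lambda y)(1+y))$ we get
\begin{equation}
\label{eq:phi}
\phi(y)\ge\frac{\lambda(1-\lambda)}{2}\Bigl(\frac{|y|}{1+|y|}\Bigr)^2,\qquad y>-1 .
\end{equation}
The first term of (\ref{eq:master}) depends only on the position and is at least
$-\lambda\log2$. The second term never decreases.

To measure the two terms, we call a sequence of finite paths $\xi^m$
{\it moderate} if $\bar x_m\to0$ and $m|\bar x_m|^3\to\infty$ along it. The paths
need not extend each other. We say that a strategy attains the {\it growth
factor} $\gamma$ if
\begin{equation}
\label{eq:growth}
\log\cK_m(\xi^m)\ge(\gamma-o(1))\,\frac{m\bar x_m^2}{2\sigma^2}
\end{equation}
along every moderate sequence. The Kullback divergence in (\ref{eq:Blower})
corresponds to $\gamma=1$. We say that a strategy attains the {\it retention
factor} $\theta$ if
\begin{equation}
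\label{eq:retention}
\inf_{\xi^n}\ \log\cK_n(\xi^n)\ge(\theta-o(1))\,\frac{m|\bar x_m|^3}{6\sigma^4}
\end{equation}
along every moderate sequence, where the infimum is over all $n\ge m$ and all
continuations $\xi^n$ of $\xi^m$. The left-hand side of (\ref{eq:retention}) is
the log capital which Reality can no longer take away.

\begin{theorem}
\label{thm:fractional}
The urn strategy $\cP^\lambda$ forces $n^{1/3}\bar x_n\to0$. It attains the
growth factor $\lambda$ and the retention factor $\lambda(1-\lambda)$.
\end{theorem}

\begin{proof}
The growth factor follows from (\ref{eq:master}), (\ref{eq:Blower}) and
(\ref{eq:KL}).

For the other claims let $m\to\infty$ and $m^{3/5}\le H=o(m)$, and consider any
path with $|s_m|\ge H$. By exchanging heads with tails and $\rho$ with $1-\rho$,
we may assume $s_m\ge H$. Fix $0<\delta<1$ and write
$c=\lambda(1-\lambda)/(2\sigma^4m^2)$. All estimates below are uniform over such
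paths.

Suppose that $i=m+O(H)$ and that $s_{i-1}\ge a$ for some $a\in[\delta H,H]$. Then
$B_{i-1}\to\infty$ by (\ref{eq:Blower}), so that
$\nu_i^*\ge(1-o(1))a/(\sigma^2m)$. The right-hand side of (\ref{eq:phi}) increases
with $|y|$, and $a/m\to0$. Therefore
\begin{equation}
\label{eq:onestep}
\phi(y_i)\ge(1-o(1))\,c\,a^2x_i^2 .
\end{equation}

We first look at the rounds $i\le m$. Put
$a_i=H-(x_i^2+\dots+x_m^2)/(1-\rho)$ and $a_{m+1}=H$. Both moves satisfy
$x\le x^2/(1-\rho)$, hence $s_{i-1}\ge a_i$. Since $x^2\ge\sigma^4$, the indices
with $a_i\ge\delta H$ are of the form $m+O(H)$. Over these indices
$\sum a_i^2x_i^2=(1-\rho)\sum a_i^2(a_{i+1}-a_i)$ is a Riemann sum with bounded
mesh for $(1-\rho)\int_{\delta H}^Ha^2da$. Thus (\ref{eq:onestep}) gives
\begin{equation}
\label{eq:up}
\sum_{m/2<i\le m}\phi(y_i)\ge(1-o(1))(1-\rho)(1-\delta^3)\frac{cH^3}{3}.
\end{equation}

If $|s_m|\ge\epsilon m^{2/3}$ for some $\epsilon>0$ and infinitely many $m$, we
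take $H=\epsilon m^{2/3}$. Then $cH^3$ is a positive constant, and (\ref{eq:up})
shows that the series $\sum_i\phi(y_i)$ diverges. By (\ref{eq:master}),
$\cK_n\to\infty$. This proves the forcing.

Next let $n\ge m$. For $i>m$ put $a_i=H-(x_{m+1}^2+\dots+x_{i-1}^2)/\rho$. Both
moves satisfy $-x\le x^2/\rho$, hence again $s_{i-1}\ge a_i$. If
$a_{n+1}<\delta H$, the same argument gives
\begin{equation}
\label{eq:down}
\sum_{m<i\le n}\phi(y_i)\ge(1-o(1))\,\rho\,(1-\delta^3)\frac{cH^3}{3},
\end{equation}
which we add to (\ref{eq:up}). If $a_{n+1}\ge\delta H$, then $s_n\ge\delta H$ and
$n=m+O(H)$. In this case (\ref{eq:Blower}) gives $\log B_n\ge\delta^2H^2/m$ for
large $m$, which is of larger order than $cH^3$. In both cases
\[
\log\cK_n\ge(1-o(1))(1-\delta^3)\frac{\lambda(1-\lambda)H^3}{6\sigma^4m^2}-\lambda\log2 ,
\]
uniformly in $n\ge m$. Along a moderate sequence we can take $H=|s_m|$, and then
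$H^3/m^2=m|\bar x_m|^3\to\infty$. Since $\delta$ is arbitrary,
(\ref{eq:retention}) holds with $\theta=\lambda(1-\lambda)$.
\end{proof}

\begin{remark}
Both modifications are familiar separately. An atom at the null value is used in
Jeffreys' significance tests, and Wang, Agrawal and Ramdas (2026) show that it is
what saves a mixture strategy from bankruptcy. The second modification is
fractional Kelly betting (MacLean, Ziemba and Blazenko (1992)). The sum in
(\ref{eq:master}) is the excess growth of a rebalanced portfolio (Fernholz
(2002)).
\end{remark}

The same rate can be forced in the bounded forecasting game, where Reality
chooses any $x_n\in[-1,1]$. It suffices to damp the strategy of Kumon and
Takemura (2008) near the origin.

\begin{proposition}
\label{prop:bounded}
In the bounded forecasting game the strategy
\[
\nu_n=\frac{\omega_ns_{n-1}}{4n},\qquad
\omega_n=\min\Bigl(1,\frac{|s_{n-1}|}{n^{2/3}}\Bigr),
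\]
forces $n^{1/3}\bar x_n\to0$.
\end{proposition}

\begin{proof}
Let $\Psi(y)=\int_0^{|y|}w\min(1,w)dw$ and
$F_t(s)=\frac14t^{1/3}\Psi(s/t^{2/3})\ge0$, so that $\nu_n=F_n'(s_{n-1})$. Since
$\Psi''(y)\le2\min(1,|y|)$ almost everywhere,
\[
F_n(s_n)-F_n(s_{n-1})\le\nu_nx_n+\frac{\omega_n+n^{-2/3}}{4n}.
\]
Since $\Psi(y)\le y\Psi'(y)/2$, we have
$-\partial_tF_t(s)\ge\frac18(s/t)^2\min(1,|s|/t^{2/3})$. Hence for $n\ge2$
\[
F_{n-1}(s_{n-1})-F_n(s_{n-1})\ge d_n/8,\qquad d_n=\omega_ns_{n-1}^2/n^2 .
\]
Also $\log(1+\nu_nx_n)\ge\nu_nx_n-\nu_n^2\ge\nu_nx_n-d_n/16$. Finally
$\omega_n/(4n)\le d_n/32$ if $s_{n-1}^2\ge8n$, and $\omega_n/(4n)\le n^{-7/6}$
otherwise. Summation gives $\log\cK_n\ge\frac1{32}\sum_{i\le n}d_i-C$ with an
absolute constant $C$. If $|s_m|\ge\epsilon m^{2/3}$ and $m$ is large, the next
$\lfloor\epsilon m^{2/3}/2\rfloor$ rounds add to $\sum d_i$ at least a positive
constant depending only on $\epsilon$. The claim follows.
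\end{proof}

\section{Optimality of the fractional Bayesian strategy}
\label{sec:optimal}

In this section we show that neither the rate nor the constants of Theorem
\ref{thm:fractional} can be improved. Reality makes a short excursion at a random
time, by announcing a run of heads and then a run of tails. A Skeptic who sees
only the position can hardly tell which of the two runs is in progress. The
randomization is only a tool for proving that a bad path exists.

Fix $\kappa\ge0$, $R>1$ and a smooth function $g\ge0$ with compact support in
$(0,1/2)$ and $\int g^2=1$. Let $\tau$ have the density $g^2$, and let
$\ell\in[1,R]$ satisfy $\Pr(\ell>r)=r^{-3}$ for $1\le r<R$. We let $N\to\infty$,
possibly along a subsequence, and take $\epsilon=\epsilon_N$ with
\[
N^{-2/5}\le\epsilon=o(1).
\]
Let $X$ and $Y$ be Poisson processes with intensities $\rho N$ and $(1-\rho)N$.
We take $\tau,\ell,X,Y$ independent. For large $N$, Reality produces a finite path
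in three stages.
\begin{enumerate}
\item[(i)] She goes through the jumps of $X$ and $Y$ in $(0,\tau]$ in order, and
announces a head for each jump of $X$ and a tail for each jump of $Y$.
\item[(ii)] She announces $X(\tau+\epsilon\ell)-X(\tau)$ heads.
\item[(iii)] With conditional probability $\kappa\epsilon\ell/\tau$ she stops.
Otherwise she announces $Y(\tau+\epsilon\ell)-Y(\tau)$ tails.
\end{enumerate}
Let $m$ be the number of rounds at the end of (ii), and let $n$ be the total
number of rounds. Let $\Gamma$ be the event that $|X(u)-\rho Nu|$ and
$|Y(u)-(1-\rho)Nu|$ are at most $N^{11/20}$ for $u=\tau$ and for
$u=\tau+\epsilon\ell$. By the Chernoff bound,
$\Pr(\Gamma^c\mid\tau,\ell)=O(\exp(-c_0N^{1/10}))$ with a constant $c_0>0$. On
$\Gamma$ we have, uniformly,
\begin{equation}
\label{eq:Gamma}
m\sim N\tau,\qquad s_m\sim\sigma^2N\epsilon\ell,\qquad n\le N .
\end{equation}
We write $E[Z;\Gamma]$ for the expectation of $Z$ restricted to $\Gamma$.

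\begin{lemma}
\label{lem:excursion}
For every $\kappa\ge0$ and $\delta>0$ we can choose $g$ and $R$ so that every urn
strategy satisfies
\begin{equation}
\label{eq:excursion}
\limsup_N\frac{E[\log\cK_n;\Gamma]}{N\epsilon^3}
\le(1+\delta)\,\frac{\sigma^2(1+3\kappa)^2}{24}\,E\Bigl[\frac{\ell^3}{\tau^2}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\eta<1$ and let $\cK'$ be the capital of the urn strategy $(1-\eta)\nu$. By
(\ref{eq:concave}), $(1-\eta)\log\cK_n\le\log\cK_n'$. Since $\eta$ is arbitrary, it
suffices to treat strategies for which $p(z)$ is bounded away from $0$ and $1$.
For these $|\log\cK_n|\le Cn\le C(X(1)+Y(1))$, and the Cauchy--Schwarz inequality
gives $E[|\log\cK_n|;\Gamma^c]=o(N\epsilon^3)$. So it remains to bound
$E[\log\cK_n]$.

Given its length, stage (i) consists of independent tosses with the law $P$. By
Jensen's inequality its contribution to $E[\log\cK_n]$ is at most zero. Put
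\[
G_1(u,v)=E\log\frac{p(X(u),Y(v))}{\rho},\qquad
G_2(u,v)=E\log\frac{1-p(X(u),Y(v))}{1-\rho}.
\]
By the compensation formula for Poisson processes, the expected contributions of
(ii) and (iii), given $\tau$ and $\ell$, are
\[
\rho N\int_\tau^{\tau+\epsilon\ell}G_1(u,\tau)\,du,\qquad
\Bigl(1-\frac{\kappa\epsilon\ell}{\tau}\Bigr)(1-\rho)N
\int_\tau^{\tau+\epsilon\ell}G_2(\tau+\epsilon\ell,v)\,dv .
\]
Here we used that the bet depends only on the position. In both integrals we
write the argument as $(v+\epsilon r,v)$ with $0<r<\ell$. In the first one
$\tau=v$, and in the second one $\tau=v':=v-\epsilon(\ell-r)$. Averaging over
$\tau$ and $\ell$ we obtain
\begin{equation}
\label{eq:integral}
E[\log\cK_n]\le N\epsilon\int_0^R\!\!\int_0^1
\bigl\{\rho a_1G_1(v+\epsilon r,v)+(1-\rho)a_2G_2(v+\epsilon r,v)\bigr\}\,dv\,dr,
\end{equation}
where
\[
a_1=g(v)^2\Pr(\ell>r),\qquad
a_2=E\Bigl[g(v')^2\Bigl(1-\frac{\kappa\epsilon\ell}{v'}\Bigr);\ \ell>r\Bigr].
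\]
The expression in braces is an average of values of
$\rho a_1\log\frac p\rho+(1-\rho)a_2\log\frac{1-p}{1-\rho}$. Hence it is at most the
maximum over $p$, which is
\[
\Phi=\bar a\,D\Bigl(\rho+\frac{\sigma^2(a_1-a_2)}{\bar a}\,\Big\|\,\rho\Bigr),
\qquad \bar a=\rho a_1+(1-\rho)a_2 ,
\]
with $\Phi=0$ if $\bar a=0$. This bound no longer involves the strategy.

We now find the limit of $\Phi/\epsilon^2$. By the Cauchy--Schwarz inequality
$(\sqrt{a_1}+\sqrt{a_2})^2\le\bar a/\sigma^2$. Together with (\ref{eq:KL}) this gives
\[
\Phi\le\frac{\sigma^2(a_1-a_2)^2}{\bar a}\le(\sqrt{a_1}-\sqrt{a_2})^2
\le E\Bigl[\Bigl(g(v)-g(v')\sqrt{1-\kappa\epsilon\ell/v'}\Bigr)^2;\ \ell>r\Bigr],
\]
where the last step is the triangle inequality in $L^2$. So $\Phi/\epsilon^2$ is
uniformly bounded. If $g(v)=0$, then $g'(v)=0$ and the same bound shows
$\Phi/\epsilon^2\to0$. If $g(v)>0$, then $(a_1-a_2)/\epsilon\to g(v)j(v,r)$, where
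\[
j(v,r)=2g'(v)\,E(\ell-r)^++\kappa\,\frac{g(v)}{v}\,E[\ell;\ell>r].
\]
By the last relation in (\ref{eq:KL}), in both cases
$\Phi/\epsilon^2\to\sigma^2j(v,r)^2/(2\Pr(\ell>r))$. Bounded convergence in
(\ref{eq:integral}) yields
\begin{equation}
\label{eq:J}
\limsup_N\frac{E[\log\cK_n]}{N\epsilon^3}
\le\frac{\sigma^2}{2}\int_0^R\frac{\|j(\cdot,r)\|^2}{\Pr(\ell>r)}\,dr ,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(dv)$.

Finally we choose $g$ nearly extremal for Hardy's inequality. If
$g(v)=\sqrt v\,\chi(\log v)$ with a smooth $\chi\ge0$ of compact support, then
\[
E[\tau^{-2}]=\|g/v\|^2=\int\chi^2,\qquad \|2g'\|^2=\int\chi^2+4\int(\chi')^2 .
\]
Let $\delta'>0$. By dilating, translating and normalizing $\chi$ we obtain an
admissible $g$ with $\|2g'\|\le(1+\delta')\|g/v\|$. Then
\[
\|j(\cdot,r)\|^2\le(1+\delta')^2E[\tau^{-2}]\,
\bigl(E(\ell-r)^++\kappa E[\ell;\ell>r]\bigr)^2 .
\]
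For $1\le r<R$ we have $E(\ell-r)^+\le1/(2r^2)$ and $E[\ell;\ell>r]\le3/(2r^2)$. For
$r<1$ both are at most $3/2$. Therefore the right-hand side of (\ref{eq:J}) is at
most
\[
(1+\delta')^2\,\frac{\sigma^2(1+3\kappa)^2}{8}\,E[\tau^{-2}]\,(9+\log R).
\]
Since $E[\ell^3]=1+3\log R$, we obtain (\ref{eq:excursion}) by taking $\delta'$
small and $R$ large.
\end{proof}

The lemma says that an excursion of height $o(N^{2/3})$ costs Reality almost
nothing. She can therefore afford infinitely many of them.

\begin{theorem}
\label{thm:rate}
Let $b_n>0$ be non-decreasing with $\liminf_nb_n/n^{2/3}=0$. For every urn
strategy and every $\delta>0$ there is a path such that $s_n>b_n$ for infinitely
many $n$ and $\liminf_n\cK_n\le1+\delta$.
\end{theorem}

\begin{proof}
Let $\xi^k$ be any finite path and let $\eta>0$. We claim that $\xi^k$ has a finite
continuation which multiplies the capital by at most $e^\eta$ and contains a round
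$i>k$ with $s_i>b_i$.

After $\xi^k$ Skeptic follows the urn strategy $z\mapsto\nu(z_k+z)$. We apply Lemma
\ref{lem:excursion} to it with $\kappa=0$. Let $N\to\infty$ along a sequence with
$b_{k+N}=o(N^{2/3})$, and put
\[
\epsilon=\max\Bigl(N^{-2/5},\frac{2b_{k+N}}{\sigma^2N}\Bigr).
\]
Then $N\epsilon^3\to0$ and $\Pr(\Gamma)\to1$. So for large $N$ some path arising on
$\Gamma$ multiplies the capital by at most $e^\eta$. Append it to $\xi^k$. By
(\ref{eq:Gamma}) the combined path satisfies
\[
s_{k+m}\ge-k+(1-o(1))\sigma^2N\epsilon>b_{k+N}\ge b_{k+m}
\]
for large $N$. This proves the claim. Now apply the claim successively with
$\eta=2^{-j}\log(1+\delta)$, $j=1,2,\dots$.
\end{proof}

\begin{corollary}
\label{cor:rate}
Let $b_n>0$ be non-decreasing. Some urn strategy forces the event
``$|s_n|\le b_n$ for all large $n$'' if and only if $\liminf_nb_n/n^{2/3}>0$.
Moreover, if $0<c_n=o(n^{-1/3})$, then no urn strategy forces $\bar x_n=O(c_n)$.
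\end{corollary}

\begin{proof}
The first statement combines Theorems \ref{thm:fractional} and \ref{thm:rate}. For
the second apply Theorem \ref{thm:rate} to
$b_n=\max_{i\le n}(i^{1/3}c_i)^{1/2}\,i^{2/3}$.
\end{proof}

The corollary also holds in the bounded forecasting game, for proportions
depending on the time and the past average. One direction is Proposition
\ref{prop:bounded}. For the other, Reality restricts herself to $x_n=\pm1$.

We turn to the constants.

\begin{theorem}
\label{thm:constant}
If an urn strategy attains the retention factor $\theta$, then $\theta\le1/4$. If
it also attains a growth factor $\gamma\ge1/2$, then $\theta\le\gamma(1-\gamma)$.
\end{theorem}

\begin{proof}
Fix $\kappa\ge0$ and $\delta>0$, choose $g$ and $R$ by Lemma \ref{lem:excursion},
and take $\epsilon=N^{-1/4}$. By (\ref{eq:Gamma}), every choice of paths $\xi^m$
arising on $\Gamma$, one for each $N$, is a moderate sequence. Hence
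(\ref{eq:growth}) and (\ref{eq:retention}) apply uniformly on $\Gamma$. If Reality
announces the tails in stage (iii), then
\[
\log\cK_n\ge(\theta-o(1))\,\frac{\sigma^2}{6}\,N\epsilon^3\,\frac{\ell^3}{\tau^2}.
\]
If she stops, which has conditional probability $\kappa\epsilon\ell/\tau$, then
$n=m$ and
\[
\log\cK_n\ge(\gamma-o(1))\,\frac{\sigma^2}{2}\,N\epsilon^2\,\frac{\ell^2}{\tau}.
\]
It follows that
\[
\liminf_N\frac{E[\log\cK_n;\Gamma]}{N\epsilon^3}
\ge\frac{\sigma^2}{6}(\theta+3\kappa\gamma)\,E\Bigl[\frac{\ell^3}{\tau^2}\Bigr].
\]
We compare this with (\ref{eq:excursion}) and let $\delta\to0$. The result is
\[
\theta+3\kappa\gamma\le\frac{(1+3\kappa)^2}{4}.
\]
For $\kappa=0$ Reality never stops, no growth factor is needed, and
$\theta\le1/4$. For $3\kappa=2\gamma-1$ we get $\theta\le\gamma(1-\gamma)$.
\end{proof}

By Theorems \ref{thm:fractional} and \ref{thm:constant}, the strategies
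$\cP^\lambda$ with $1/2\le\lambda<1$ realize the exact trade-off between growth and
retention. The half-Bayesian strategy $\cP^{1/2}$ keeps the log capital
\[
(1-o(1))\,\frac{m|\bar x_m|^3}{24\rho^2(1-\rho)^2}
\]
forever, and no urn strategy guarantees a larger constant. At the other end, an
urn strategy which grows at the full Kullback rate attains no positive retention
factor.

\begin{remark}
Dawid et al.\ (2011) show that a Skeptic who remembers $\max_{i\le n}B_i$ can
guarantee $\cK_n\ge F(\max_{i\le n}B_i)$ for any increasing $F\ge0$ with
$\int_1^\infty F(y)y^{-2}dy\le1$. He can thus keep the log capital
$(1-o(1))m\bar x_m^2/(2\sigma^2)$. The best guarantee of an urn strategy is the
fraction $|\bar x_m|/(12\sigma^2)$ of this amount.
\end{remark}

\section{Forcing rate for the additive case}
\label{sec:additive}

There is a second way to base a strategy on the past average. We call a strategy
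{\it additive} if the number of tickets is a function of the position,
$M_{n+1}=M(z_n)$. As before we require $\cK_n\ge0$ on all paths. By
(\ref{eq:beta}) the beta-binomial strategy is both an urn strategy and an additive
strategy. Nevertheless the two classes force very different rates.

For a positive non-decreasing function $\psi$ let
\[
{\cal E}_\psi=\{\,|s_n|\le\sigma\sqrt n\,\psi(n)\ \text{for all large } n\,\}.
\]
We use the local limit theorem (Feller (1968), Section VII.3) in the following
form. With $n=h+t$ and $s=h-\rho n$, uniformly for $s=O(\sqrt{n\log n})$,
\begin{equation}
\label{eq:llt}
\pi(h,t)\asymp n^{-1/2}\exp\Bigl(-\frac{s^2}{2\sigma^2n}\Bigr).
\end{equation}

\begin{theorem}
\label{thm:additive}
Some additive strategy forces ${\cal E}_\psi$ if and only if
\begin{equation}
\label{eq:test}
\sum_{n=1}^\infty\frac{1}{\sqrt n}\,e^{-\psi(n)^2/2}<\infty .
\end{equation}
\end{theorem}

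\begin{proof}
Let $w_n$ be the $n$-th term of (\ref{eq:test}) and let $b_n=\sigma\sqrt n\,\psi(n)$.
The sequence $w_n$ is decreasing.

{\it Sufficiency.} Replacing $\psi(n)$ by its minimum with $\sqrt{2\log(n+1)}$ makes
${\cal E}_\psi$ smaller and preserves (\ref{eq:test}). After this replacement,
(\ref{eq:llt}) and the unimodality of the binomial distribution give
\begin{equation}
\label{eq:outside}
\pi(z_n)\le Cw_n\quad\text{whenever } |s_n|>b_n .
\end{equation}
Let $Z$ be the number of $n\ge1$ with $b_n<|s_n|\le b_n+1$. Then
$E_PZ\le2C\sum w_n<\infty$. The martingale $Z_n=E_P(Z\mid\xi^n)$ equals the number of
such rounds up to time $n$ plus a non-negative function of $z_n$. So
$Z_{n+1}-Z_n$ is a function of $z_n$ and $x_{n+1}$ with conditional mean zero, and
hence it has the form $M(z_n)x_{n+1}$. Therefore
\[
\cK_n=\frac{Z_n+B_n}{Z_0+1}
\]
is the capital process of an additive strategy.

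Consider a path outside ${\cal E}_\psi$. If $|s_n|\le b_n$ infinitely often, then
there are infinitely many $n$ with $|s_{n-1}|\le b_{n-1}$ and $|s_n|>b_n$. Each of
them is counted in $Z$, so $Z_n\to\infty$. Otherwise $|s_n|>b_n$ for all large $n$.
Since $w_n$ is decreasing and summable, $nw_n\to0$. Then $B_n\to\infty$ by
(\ref{eq:beta}) and (\ref{eq:outside}).

{\it Necessity.} Suppose that $\sum w_n=\infty$ and fix an additive strategy. Let
$u(z)\ge0$ be the smallest capital among the paths ending at the position $z$. For
the step $e$ from $z$ to $z'$ by the move $x$, put
$V(e)=u(z)+M(z)x-u(z')$. Then $V(e)\ge0$ by the minimality of $u(z')$, and along a
path with the steps $e_1,e_2,\dots$ we have
\begin{equation}
\label{eq:potential}
\cK_n=u(z_n)+V(e_1)+\dots+V(e_n).
\end{equation}
Let $P(e)$ be the probability of using the step $e$. From $E_P\cK_n=1$ we get
\begin{equation}
\label{eq:budget}
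\sum_eP(e)V(e)\le1 .
\end{equation}

Next we select positions beyond the boundary, which we call peaks. Put
$\psi_j=\max(\psi(2^j),\sqrt{\log2^j})$. By Cauchy's condensation test
\[
\sum_j2^{j/2}e^{-\psi_j^2/2}=\sum_j\min(1,2^jw_{2^j})=\infty .
\]
We discard the indices with $\psi_j^2>2\log2^j$, whose terms have a finite sum. For
each remaining $j$, and each multiple $n$ of $\lceil2/\sigma^2\rceil$ in
$(\frac34\,2^j,2^j]$, we take as a peak the position $\zeta=(h,t)$ with
\[
h=\lfloor\rho n+\sigma\sqrt n\,\psi_j\rfloor+1,\qquad t=n-h .
\]
At this position $s>b_n$ and $s>\sigma\sqrt{n\log n}$. After dropping finitely many
peaks, both $h$ and $t$ are strictly increasing from one peak to the next. By
(\ref{eq:llt}), $\pi(\zeta)\asymp2^{-j/2}e^{-\psi_j^2/2}$. Hence
\begin{equation}
\label{eq:peaks}
\pi(\zeta)=O(1/n),\qquad\sum_\zeta\pi(\zeta)=\infty .
\end{equation}

By the martingale convergence theorem and the law of the iterated logarithm, there
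is a path $\xi$ on which $\cK_n$ is bounded and $s_n=O(\sqrt{n\log\log n})$. Let
$\zeta=(h,t)$ be a peak with $n=h+t$ large. Let $i$ be the time of the $t$-th tail of
$\xi$, and let $i'$ be the time of its $h$-th head. Then $i<n<i'$ and
$i\sim i'\sim n$. Rearrange the moves $x_{i+1},\dots,x_{i'}$ so that all heads come
first. This gives a detour $T_\zeta$ from $z_i$ to $z_{i'}$, which runs to $\zeta$ with
$t$ fixed and leaves $\zeta$ with $h$ fixed. Since distinct peaks differ in both
coordinates, distinct detours have no step in common.

At the two ends of $T_\zeta$ we have $\pi=n^{-1/2+o(1)}\ge\pi(\zeta)$, by
(\ref{eq:llt}) and (\ref{eq:peaks}). The function $\pi$ is log-concave in each
coordinate. Therefore $\pi\ge\pi(\zeta)$ all along $T_\zeta$, and
$P(e)\ge\sigma^2\pi(\zeta)$ for each of its steps. Let $V(T_\zeta)$ be the sum of $V$
over these steps. Then (\ref{eq:budget}) gives
\[
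\sigma^2\sum_\zeta\pi(\zeta)V(T_\zeta)\le1,
\]
where finitely many peaks are omitted. By (\ref{eq:peaks}),
$\liminf_\zeta V(T_\zeta)=0$. So we can insert into $\xi$ infinitely many detours, on
disjoint time intervals, with $\sum V(T_\zeta)\le1$. The new path is outside
${\cal E}_\psi$. By (\ref{eq:potential}), at the end of each detour its capital
exceeds that of $\xi$ by at most one. Hence $\liminf_n\cK_n<\infty$ on the new path.
\end{proof}

If $\psi(n)^2=\log n+a\log\log n$ for large $n$, then (\ref{eq:test}) holds exactly
when $a>2$. In particular we have the following.

\begin{corollary}
Some additive strategy forces
$\limsup_n\sqrt n\,|\bar x_n|/\sqrt{\log n}\le c$ if and only if
$c\ge\sqrt{\rho(1-\rho)}$.
\end{corollary}

These are the rate and the convergence factor which Kumon, Takemura and Takeuchi
(2008) found for the beta-binomial strategy. For weak forcing they can be improved
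by changing the prior. For forcing they are the exact limit of the whole additive
class.

\section{Strategies with one more bit of memory}
\label{sec:bit}

We finally show that very little memory removes the obstruction of Section
\ref{sec:optimal}. A {\it one-bit strategy} has a state $\beta_n\in\{0,1\}$, which is
a function of $z_n$ and $\beta_{n-1}$, with $\beta_{-1}=0$. It bets a proportion
$\nu_{n+1}=\nu(z_n,\beta_n)$. We use the bit to run Doob's upcrossing strategy.

\begin{theorem}
\label{thm:bit}
Let $A$ be a set of positions such that the event ``$z_n\in A$ for only finitely
many $n$'' has $P$-probability one. Then some urn strategy weakly forces this event,
and some one-bit strategy forces it.
\end{theorem}

\begin{proof}
Call $f$ superharmonic if $f\ge\bar f$, where
$\bar f(h,t)=\rho f(h+1,t)+(1-\rho)f(h,t+1)$. For a positive superharmonic $f$, the
urn strategy
\[
\nu^f(h,t)=\frac{f(h+1,t)-f(h,t+1)}{\bar f(h,t)}
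\]
multiplies the capital in round $n+1$ by
$f(z_{n+1})/\bar f(z_n)\ge f(z_{n+1})/f(z_n)$.

Let $q_k(h,t)$ be the $P$-probability that the path continued from $(h,t)$ is in $A$
at some time $n\ge\max(k,h+t)$, and write $q=q_0$. Each $q_k$ is superharmonic, and
$q_k(0,0)\to0$ by assumption. Choose $k_1<k_2<\cdots$ so that
$f=\frac12+\sum_jq_{k_j}$ satisfies $f(0,0)\le1$. Then $f$ is finite and
superharmonic, and the capital $\cK'$ of $\nu^f$ satisfies
\begin{equation}
\label{eq:first}
\cK_n'\ge f(z_n)\ge\tfrac12+q(z_n)\,\#\{j:k_j\le n\}.
\end{equation}
Since $q=1$ on $A$, the first claim follows.

Now set $\beta_n=1$ if $q(z_n)\le1/2$, set $\beta_n=0$ if $z_n\in A$, and keep
$\beta_n=\beta_{n-1}$ otherwise. Let $\cK''$ be the capital of the strategy
$\nu_{n+1}=\beta_n\nu^{1+q}(z_n)$. A period in state $1$ which ends by a visit to $A$
multiplies $\cK''$ by at least $4/3$. An unfinished period multiplies it by at least
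$2/3$. In particular $\cK_n''\ge2/3$.

Suppose that a path visits $A$ infinitely often. If $q(z_n)\le1/2$ infinitely often,
then infinitely many periods are completed and $\cK_n''\to\infty$. Otherwise
$\cK_n'\to\infty$ by (\ref{eq:first}). The average of the two proportions is a one-bit
strategy. By (\ref{eq:concave}) its capital is at least $(\cK_n'\cK_n'')^{1/2}$, which
tends to infinity in both cases.
\end{proof}

By the classical EFKP-LIL (Feller (1943)), $P({\cal E}_\psi)=1$ if and only if
\begin{equation}
\label{eq:efkp}
\sum_{n=1}^\infty\frac{\psi(n)}{n}\,e^{-\psi(n)^2/2}<\infty .
\end{equation}
No strategy weakly forces an event of $P$-probability less than one, because a
non-negative martingale is almost surely bounded. Hence we obtain the following.

\begin{corollary}
Some one-bit strategy forces ${\cal E}_\psi$ if and only if (\ref{eq:efkp}) holds.
\end{corollary}

\begin{remark}
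A gap between Markov strategies and Markov strategies with one bit was found by
Kiefer, Mayr, Shirmohammadi and Totzke (2019) for a different problem, that of
visiting a set infinitely often in a countable Markov decision process.
\end{remark}

\section{Concluding remarks}
\label{sec:remarks}

We have determined the rates of SLLN which can be forced by three classes of
strategies based on the past average. They are collected in Table \ref{tab:rates}.
For urn strategies we have also found the best constant for the retained log capital
and its exact trade-off with growth.

\begin{table}[ht]
\caption{Critical rates of $\bar x_n$ for forcing}
\label{tab:rates}
\begin{center}
\begin{tabular}{lll}\hline
Skeptic's move & critical rate & exact criterion\\ \hline
$\nu_{n+1}=\nu(z_n)$ & $n^{-1/3}$ & Corollary \ref{cor:rate}\\
$M_{n+1}=M(z_n)$ & $\sigma\sqrt{\log n/n}$ & (\ref{eq:test})\\
$\nu_{n+1}=\nu(z_n,\beta_n)$ & $\sigma\sqrt{2\log\log n/n}$ & (\ref{eq:efkp})\\ \hline
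\end{tabular}
\end{center}
\end{table}

Several questions are not settled here. Our constants concern moderate deviations,
and we do not know the optimal retained log capital when $\bar x_m$ stays away from
zero. We have treated only upper bounds on $|s_n|$, and a description of all events
which urn strategies can force would be of interest. It is also natural to ask for
the corresponding rates in games with more than two outcomes, where Reality can
choose the direction of her excursion as well as its time.

\end{document}
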